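\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}

\title[A sample complexity separation between GD and SGD]{Gradient Descent needs more samples than Stochastic Gradient Descent on a single-index model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the square loss of the single-index model $y=|\ip{\theta_*}{x}|$, with $n$ Gaussian samples in $\R^d$ and a random initialization. Our main result is a lower bound. If $2d\le n\le d(\log d)^{1/20}$, then gradient descent, with any step-size schedule below the stability threshold, stays uncorrelated with $\theta_*$ for $d^{1-\kappa}$ iterations, for every $\kappa>0$. The same holds for alternating projections over $d^{1/2-\kappa}$ iterations. In contrast, multi-pass mini-batch SGD on the same loss converges to $\pm\theta_*$ from $n=O(d)$ samples, at a linear rate after $O(\log d)$ iterations. The separation comes from a general obstruction: a full-batch first-order method can learn this model from $O(d)$ samples only if its trajectory has quadratic variation of order at least $\log d$. A descent method has bounded quadratic variation, whereas the noise of SGD persists until the data are interpolated.
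\end{abstract}

\maketitle

\section{Introduction}

Stochastic gradient descent (SGD) is often introduced as a cheap substitute for gradient descent (GD), but its noise is widely believed to be useful in itself. One way to study this noise is to model it by a stochastic differential equation \cite{LTE}. Schertzer and Pillaud-Vivien \cite{SP} do so for least squares and find two regimes. When the data cannot be fitted, the noise persists and the iterates keep moving. When they can, the noise dies out and the iterates converge. On a convex problem, however, GD already finds the minimizer. These authors therefore name non-convex dynamics, starting with single-index models, as the important open direction.

A basic question in that direction is whether the noise changes \emph{what can be learned from a given data set}. The usual test case is real phase retrieval, for which the simulations and mean-field computations of \cite{MUZ} show SGD succeeding where GD fails. We study this model with the square loss on the amplitudes $|\ip{\theta}{x}|$. With a spectral initialization, GD minimizes this loss from $O(d)$ samples \cite{ZZLC}. Its behavior from a random initialization was stated as an open question in \cite{TV23}. The population gradient flow converges from almost every point, so one might expect that a large enough ratio $n/d$ also suffices there.

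\para{Purpose and contributions.}
We show that no fixed ratio suffices for GD over an almost linear number of iterations, and that a fixed ratio does suffice for SGD. We work directly with the discrete algorithms, without resampling.
\begin{enumerate}[label=(\roman*)]
\item For $n\le d(\log d)^{1/20}$, randomly initialized GD and alternating projections achieve no correlation with the target during polynomially many iterations (Theorem~\ref{thm:gd}). This is the main result.
\item The obstruction applies to every full-batch first-order method whose trajectory settles down (Theorem~\ref{thm:general}), and also to one-pass mini-batch SGD (Remark~\ref{rem:onepass}).
\item Multi-pass mini-batch SGD, with the same loss and initialization, recovers the target exactly from $O(d)$ samples (Theorem~\ref{thm:sgd}). This is the expected half of the separation, and we prove it so that the comparison is complete.
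\end{enumerate}
To our knowledge, (i) is the first superlinear sample size lower bound for these two algorithms on this loss.

The mechanism is as follows. A random initialization has overlap of order $d^{-1/2}$ with the target, so learning takes about $\log d$ rounds of amplification. The labels enter the gradient only through the products $y_i\sign\ip{x_i}{\theta}$. We prove that each round of amplification requires a fixed fraction of these signs to change. Along GD, each change of sign uses up a fixed amount of training loss, so only a bounded number of rounds can occur. Along SGD, the noise keeps the signs changing as long as the loss is positive.

\para{Further related work.}
For the quartic loss on intensities, randomly initialized GD succeeds with $d\,\mathrm{polylog}\,d$ samples \cite{CCFM}. One-pass SGD succeeds on the amplitude loss with $O(d\log d)$ samples \cite{TV23}, and a logarithmic factor is necessary for small-step online SGD on models of this type \cite{BGJ}. The closest recent work is \cite{KJWSM}, where full-batch GD learns a truncated quadratic link from $O(d)$ samples and thus beats one-pass SGD. That paper also shows that gradient flow on the correlation loss with a quadratic link fails when $n\ll d\log d$, because the empirical minimizer is itself uninformative. In our setting the empirical minimizers are exactly $\pm\theta_*$, and the failure is dynamical. Advantages of SGD over GD are known for specially constructed convex problems \cite{AKL} and through implicit bias in overparametrized models \cite{HWLM,PPF}.

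For alternating projections with complex measurements, Waldspurger \cite{W} conjectured that $O(d)$ samples suffice from a random start, and Zhang \cite{Z} proved that $d^{3/2}\,\mathrm{polylog}\,d$ suffice. In the real case, logarithmic-time convergence holds with fresh samples at each step \cite{CPT}. Theorem~\ref{thm:gd} shows that it fails when $O(d)$ real samples are reused. It says nothing about the complex case.

Our proofs use the Gaussian conditioning technique of \cite{Bo,BM}, organized as a Golub--Kahan bidiagonalization \cite{GK}; see also \cite{Lu}. The overlap between the target and the span of past queries is the potential function used in \cite{SER}. Lower bounds for general first-order methods \cite{CMW} and dynamical mean-field descriptions of SGD \cite{Ge,FW} concern bounded time horizons. Growing horizons have been treated for approximate message passing \cite{LFW,CSX} and for GD \cite{Han}. The new ingredients here are Proposition~\ref{prop:signs}, which needs no regularity of the algorithm, and the counting of sign changes in Section~\ref{sec:gd}.

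\para{Organisation of the paper.}
Section~\ref{sec:setup} introduces the model and the algorithms. Section~\ref{sec:model} gives an exact Gaussian description of any first-order method. Sections~\ref{sec:gd} and~\ref{sec:sgd} apply it to GD and to SGD. The proofs are in the Appendix.

\section{Set-up: gradient methods on a single-index problem}\label{sec:setup}

\subsection{Training and population losses}
Let $\theta_*\in\R^d$ be a unit vector. Let $X\in\R^{n\times d}$ have independent $\mathcal N(0,1)$ entries and rows $x_i$. We write
\[
\alpha=n/d\ge2,\qquad \sigma=X\theta_*,\qquad y=|\sigma|,\qquad \Sigma=X^\top X/n .
\]
Products and functions of vectors are taken coordinatewise, and $\sign 0=1$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The orthogonal projector on a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. ``With high probability'' means with probability tending to one as $d\to\infty$.

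The training loss is
\[
L(\theta)=\frac1{2n}\sum_{i=1}^n\big(|\ip{x_i}{\theta}|-y_i\big)^2=\min_{s\in\{\pm1\}^n}\frac1{2n}\|X\theta-ys\|^2 .
\]
It is a minimum of least-squares losses, attained at $s(\theta)=\sign(X\theta)$. With the residual $r(\theta)=X\theta-ys(\theta)$, we set
\[
\nabla L(\theta)=\frac1nX^\top r(\theta)=\Sigma\theta-H(\theta),\qquad H(\theta)=\frac1nX^\top\big(ys(\theta)\big).
\]
Let $m=\ip{\theta}{\theta_*}$ denote the \emph{overlap}. For a fresh sample, $\E\,y|\ip{x}{\theta}|\le\frac2\pi\|\theta\|+|m|$. Hence the population loss at $\theta$ is at least $\frac12(1-4/\pi^2)-|m|$, and a vanishing overlap means that nothing has been learned.

\subsection{The algorithms}
Every algorithm starts from a point $\theta_0$ that is uniform on the unit sphere and independent of the data. Gradient descent and alternating projections are the recursions
\begin{align}
\theta_{t+1}&=\theta_t-\gamma_t\nabla L(\theta_t),\tag{GD}\\
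\theta_{t+1}&=(X^\top X)^{-1}X^\top\big(ys(\theta_t)\big).\tag{AP}
\end{align}
For SGD, let $B_0,B_1,\dots$ be independent uniform subsets of $\{1,\dots,n\}$ of size $b$, and set
\begin{equation}
\theta_{t+1}=\theta_t-\gamma\nabla L_{B_t}(\theta_t),\qquad \nabla L_B(\theta)=\frac1bX^\top\big(\mathbf 1_Br(\theta)\big).\tag{SGD}
\end{equation}
We write $m_t=\ip{\theta_t}{\theta_*}$.

\section{Gaussian model of a first-order method}\label{sec:model}

\subsection{First-order methods}
The following class covers the algorithms that access $X$ through matrix-vector products as GD and SGD do.

\begin{definition}\label{def:fom}
A \emph{first-order method} builds orthonormal vectors $q_0=\theta_0,q_1,\dots$ in $\R^d$ and $p_1,p_2,\dots$ in $\R^n$. Let $V_t=\spn(q_0,\dots,q_t)$ and $W_t=\spn(p_1,\dots,p_t)$. The \emph{transcript} at time $t$ consists of $y,Xq_0,\dots,Xq_t$ and of auxiliary randomness independent of $(X,\theta_0)$. At time $t$ the method chooses a query $f_t\in\R^n$, which is any measurable function of the transcript. Then $p_{t+1}$ is the unit vector along $P_{W_t}^\perp f_t$, and $q_{t+1}$ is the unit vector defined by
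\[
\rho_{t+1}q_{t+1}=P_{V_t}^\perp X^\top p_{t+1},\qquad\rho_{t+1}>0 .
\]
If $f_t\in W_t$, we use in place of $f_t$ the first of $Xq_0,\dots,Xq_t$ that is not in $W_t$.
\end{definition}

The vector $X^\top f_t$ belongs to $V_{t+1}$, and its coordinates $\ip{f_t}{Xq_k}$ are functions of the transcript at time $t+1$. Thus (GD) and (SGD) are first-order methods, with queries $r(\theta_t)$ and $\mathbf 1_{B_t}r(\theta_t)$, and with $\theta_t\in V_t$. We measure progress by
\[
w_k=\ip{q_k}{\theta_*},\qquad v_t=P_{V_t}\theta_*,\qquad R_t=\|v_t\|=\Big(\sum_{k\le t}w_k^2\Big)^{1/2}.
\]
Every $\theta\in V_t$ satisfies $|\ip{\theta}{\theta_*}|\le R_t\|\theta\|$.

\subsection{Explicit form of the model}
In this section the horizon $T$ satisfies $\log d\le T=o(d)$.

\begin{lemma}\label{lem:rep}
On an enlarged probability space there are $\xi_k\sim\mathcal N(0,I_n)$ and $\chi_k^2\sim\chi^2(d-k-1)$ with the following properties. Each of them is independent of everything that precedes it in the list
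\[
(\text{auxiliary randomness},\theta_0,\sigma),\ \xi_0,\ p_1,\ \chi_1,\ \xi_1,\ p_2,\ \chi_2,\ \xi_2,\dots
\]
Set $g_{-1}=\sigma$, $a_0=w_0$, $a_k=\ip{p_k}{g_{k-1}}/\rho_k$ for $k\ge1$, $\bar a_k=\sqrt{1-a_k^2}$, and
\[
u_k=a_kg_{k-1}+\bar a_k\xi_k,\qquad g_k=\bar a_kg_{k-1}-a_k\xi_k .
\]
Then $\rho_k^2=\ip{p_k}{g_{k-1}}^2+\chi_k^2$ for $k\ge1$. Moreover, with $\rho_0p_0=0$,
\begin{equation}\label{eq:rep}
Xq_k=\rho_kp_k+P_{W_k}^\perp u_k,\qquad w_k=a_k\prod_{j<k}\bar a_j .
\end{equation}
\end{lemma}

Let $U_t=[u_0,\dots,u_t]$ and $h_t=\sum_{k\le t}w_ku_k$. The matrix $[U_t,g_t]$ is obtained from the standard Gaussian matrix $\Xi_t=[\sigma,\xi_0,\dots,\xi_t]$ by right multiplication with an orthogonal matrix. Furthermore,
\begin{equation}\label{eq:sigma}
1-R_t^2=\prod_{k\le t}\bar a_k^2,\qquad\sigma=h_t+\sqrt{1-R_t^2}\,g_t,\qquad \rho_{t+1}w_{t+1}=\ip{p_{t+1}}{\sigma-h_t}.
\end{equation}

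The method knows $y=|\sigma|$ but not the signs of $\sigma$. If the $w_k$ were deterministic, the $\sigma_i$ would be independent given $(y,U_t)$, with mean
\[
\mu_t=y\tanh\Big(\frac{yh_t}{1-R_t^2}\Big).
\]
The next result shows that this remains a good approximation for every statistic that the method can compute. It refers to an event $\Omega$ of high probability, which collects standard Gaussian estimates and is defined in Appendix~\ref{app:model}.

\begin{proposition}\label{prop:signs}
Let $t\le T$, $\tau=t+1$, $1\le x\le d$ and $d^{-1/2}\le\nu\le1$. Let $\Phi$ be a matrix with $n$ rows and at most $\tau$ columns that is a function of the transcript at time $t$. Outside an event of probability $Ce^{-x}$, the following holds. If $\Omega$ occurs and $R_t\le1/2$, then $\|\Xi_t^\top\Xi_t-nI\|\le C\sqrt{n(\tau+x)}$ and
\[
\|\Phi^\top(\sigma-\mu_t)\|\le C\,\|\diag(1+y^2)\Phi\|\,\sqrt{\tau\log(2/\nu)+x+\nu nR_t^2}.
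\]
The constant $C$ is absolute.
\end{proposition}

The error grows only like $\sqrt t$, although the queries may be discontinuous functions of the past. This is what allows almost $d$ iterations.

\section{Gradient descent on the training loss}\label{sec:gd}

Throughout this section $\kappa\in(0,1/2)$ is fixed, $T=\lfloor d^{1-\kappa}\rfloor$, and $2\le\alpha\le\log d$. The largest eigenvalue of $\Sigma$ is $(1+\alpha^{-1/2})^2+o(1)$, so the usual stability threshold for the step-size is $2(1+\alpha^{-1/2})^{-2}$.

\begin{theorem}\label{thm:gd}
Assume that $2d\le n\le d(\log d)^{1/20}$.
\begin{enumerate}[label=\bfseries(\roman*)]
\item {\bfseries Gradient descent.} Let $0\le\gamma_t\le(2-\kappa)(1+\alpha^{-1/2})^{-2}$. With high probability, the iterates of \textup{(GD)} satisfy
\[
\max_{t\le d^{1-\kappa}}|\ip{\theta_t}{\theta_*}|\le d^{-\kappa/5}.
\]
The step-size $\gamma_t$ may be any function of the transcript at time $t+1$, for example the result of a line search.
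\item {\bfseries Alternating projections.} With high probability, the iterates of \textup{(AP)} satisfy
\[
\max_{t\le d^{1/2-\kappa}}|\ip{\theta_t}{\theta_*}|\le d^{-\kappa/5}.
\]
\end{enumerate}
\end{theorem}

For a fixed positive step-size, the descent inequality gives $\min_{t<T}\|\nabla L(\theta_t)\|^2=O(1/T)$. Hence GD, stopped at any gradient tolerance of at least $d^{-1/2+\kappa}$, returns a point whose population loss is at least $\frac12(1-4/\pi^2)-o(1)$.

The proof has two steps, which apply well beyond these two algorithms.

\subsection{Amplification requires many changes in the queries}
Suppose that the queries of a first-order method satisfy
\[
f_t\in XV_t+\R\ell_t ,
\]
where $\ell_t\in\R^n$ is a function of the transcript at time $t$. For GD we take $\ell_t=ys(\theta_t)$. Let $\delta=c_0\alpha^{-2}$, with $c_0>0$ a small absolute constant. Call an interval of times \emph{quiet} if the vectors $\ell_t$, for $t$ in this interval, all agree outside one set of at most $\delta n$ coordinates. Let $J$ be the least number of quiet intervals that partition $\{0,\dots,T-1\}$.

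\begin{proposition}\label{prop:quiet}
There is an absolute constant $c>0$ such that, with high probability,
\[
J\le c\kappa\,\frac{\log d}{\log\alpha}\quad\Longrightarrow\quad R_T\le d^{-\kappa/4}.
\]
\end{proposition}

The proof shows that a quiet interval multiplies $R_t$ by at most $O(\sqrt\alpha)$, up to a small additive term, however many iterations it contains.

\begin{remark}[One pass is not enough]\label{rem:onepass}
Consider SGD on at most $T$ disjoint batches, with arbitrary step-sizes, and take $\ell_t=f_t$. Grouping consecutive batches gives $J\le1+2/\delta$. So this method also fails when $n\le d(\log d)^{1/20}$.
\end{remark}

\subsection{Sign changes move the gradient}
A change of sign produces a jump in $H$, and the jumps of different samples cannot cancel each other.

\begin{lemma}\label{lem:flips}
With high probability, for all $\theta,\theta'\in\R^d$,
\[
\#\{i:\ y_i>\delta/2,\ s_i(\theta)\ne s_i(\theta')\}\le C\alpha^{15}\,n\,\|H(\theta')-H(\theta)\|^2 .
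\]
\end{lemma}

Call a first-order method \emph{full-batch} if $f_t=r(\theta_t)$, where $\theta_t\in V_t$ has coordinates that are functions of the transcript at time $t$. This allows momentum, conjugate directions and arbitrary step-sizes.

\begin{theorem}\label{thm:general}
For every full-batch first-order method, with high probability, either $R_T\le d^{-\kappa/4}$ or
\[
A_T:=\sum_{t<T}\|H(\theta_{t+1})-H(\theta_t)\|^2\ge c\kappa\,\alpha^{-18}\log d .
\]
\end{theorem}

Since $H(\theta)=\Sigma\theta-\nabla L(\theta)$, the quadratic variation $A_T$ is bounded as soon as the sums of squared steps and of squared gradients are bounded. These are the sums that the usual convergence proofs in non-convex optimization control. At fixed $\alpha$, such a guarantee therefore implies that the method does not learn within $T$ iterations. The proofs for this section are in Appendix~\ref{app:gd}.

\section{SGD on the training loss}\label{sec:sgd}

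\begin{theorem}\label{thm:sgd}
Let $\gamma\in(0,1]$ and $\eta\in(0,1)$. There are constants $K,\beta_0$, and for each $\beta\ge\beta_0$ a constant $\alpha_0$, with the following property. Fix $\alpha\ge\alpha_0$, and let $n=\lceil\alpha d\rceil$ and $b=\lceil\beta d\rceil$. For $d$ large, with probability at least $1-\eta$, the iterates of \textup{(SGD)} satisfy
\[
\min_\pm\|\theta_t\pm\theta_*\|^2\le(1-\gamma/2)^{\,t-K\log d}\qquad\text{for all }t\ge K\log d .
\]
\end{theorem}

For large $\alpha$, every $\gamma\le1$ is admissible in Theorem~\ref{thm:gd}. The two theorems then concern the same data, loss, initial point and step-size. Using a random fraction of the samples at each step finds the target in logarithmic time, while using all of them learns nothing in $d^{1-\kappa}$ steps.

The reason can be read from Proposition~\ref{prop:signs}. For any method, it shows that the drift of the overlap equals the population drift, up to a small multiple of $R_t$. This error is harmless as long as $R_t$ is comparable to $|m_t|$. Along GD the iterates become almost collinear, and nothing keeps the two comparable. Along SGD the residuals are of order one until the target is found, so each step has a component of constant length orthogonal to all earlier iterates. This forces $R_t\lesssim\sqrt\beta\,|m_t|$. Near $\pm\theta_*$ the noise vanishes and the convergence is linear. The trajectory thus passes through the two regimes of \cite{SP} in succession. The proof is in Appendix~\ref{app:sgd}.

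\section{Conclusion and Perspectives}

On a standard non-convex model, the noise of SGD reduces the number of samples needed for fast learning by an unbounded factor. Among the methods considered here, neither reusing the data without noise nor using noise without reuse reaches a linear sample size.

Several questions remain. Our lower bounds hold for polynomially many iterations, and we do not prove that the limit of GD as $t\to\infty$ is uninformative. The exponent $1/20$ is not optimized, and the exact sample complexity of GD is not determined here. The results are asymptotic, and for a large ratio $n/d$ the failure of GD may only appear in very high dimension. Finally, the lower bound uses the piecewise linear form of the model. It would be interesting to know whether a similar obstruction holds for ReLU networks with several neurons.

\clearpage
\appendix

\begin{center}{\Large\textsc{Organization of the Appendix}}\end{center}
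\medskip

\noindent\textbf{\ref{app:model}. The Gaussian model.} Standard estimates, Lemma~\ref{lem:rep} and Proposition~\ref{prop:signs}.

\noindent\textbf{\ref{app:gd}. Gradient descent.} Proposition~\ref{prop:quiet}, Lemma~\ref{lem:flips}, and Theorems~\ref{thm:general} and~\ref{thm:gd}.

\noindent\textbf{\ref{app:sgd}. SGD.} Estimates on the drift and on the noise, and Theorem~\ref{thm:sgd}.

\section{The Gaussian model: proofs of Section~\ref{sec:model}}\label{app:model}

Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line. We use the following standard facts on an $N\times k$ standard Gaussian matrix $G$; see \cite{V} and \cite[Section~10]{HMT}.
\begin{enumerate}[label=(F\arabic*)]
\item The singular values of $G$ lie within $\sqrt k+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$. For a fixed diagonal matrix $D$ and $k+x\le 2N$, we have $\|G^\top DG-(\Tr D)I\|\le C\|D\|\sqrt{N(k+x)}$ with probability at least $1-2e^{-x}$.
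\item For a fixed matrix $A$, we have $\|AG\|\le\|A\|_F+\|A\|(\sqrt k+x)$ with probability at least $1-e^{-x^2/2}$.
\item With probability at least $1-e^{-k}$, every set $S$ of rows satisfies $\|G_S\|^2\le C\big(k+|S|\log(eN/|S|)\big)$.
\end{enumerate}

\subsection{The representation}
\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Let $\tilde V_k=V_k+\R\theta_*$, and let $e_k$ be the unit vector along $P_{V_k}^\perp\theta_*$. We set $V_{-1}=W_{-1}=W_0=\{0\}$, so that $e_{-1}=\theta_*$.

Reveal $X$ in the order $X\theta_*,Xq_0,X^\top p_1,Xq_1,\dots$ Each direction is determined by what was revealed before. By induction, the unrevealed block of $X$ is therefore conditionally standard Gaussian. This block is $P_{W_{k-1}}^\perp XP_{\tilde V_{k-1}}^\perp$ just before $X^\top p_k$ is revealed, and $P_{W_k}^\perp XP_{\tilde V_{k-1}}^\perp$ just before $Xq_k$ is revealed.

Hence, for $k\ge1$, the vector $P_{\tilde V_{k-1}}^\perp X^\top p_k$ is standard Gaussian in a space of dimension $d-k-1$. Write it as $\chi_kq_k'$ with $\|q_k'\|=1$. Let $q_0'$ be the unit vector along $\theta_0-w_0\theta_*$. With additional independent vectors $\xi_k'\sim\mathcal N(0,I_n)$, define
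\[
\xi_k=P_{W_k}^\perp Xq_k'+P_{W_k}\xi_k' .
\]
These variables have the stated laws and independence properties.

Assume that $P_{W_{k-1}}^\perp Xe_{k-1}=P_{W_{k-1}}^\perp g_{k-1}$, which is true for $k=0$. For $k\ge1$, since $p_k\perp W_{k-1}$,
\[
\rho_kq_k=\ip{p_k}{Xe_{k-1}}e_{k-1}+\chi_kq_k'=\ip{p_k}{g_{k-1}}e_{k-1}+\chi_kq'_k .
\]
This gives the formula for $\rho_k$. For all $k\ge0$ we obtain $q_k=a_ke_{k-1}+\bar a_kq_k'$ and $e_k=\bar a_ke_{k-1}-a_kq_k'$, and the formula for $w_k$ follows. Applying $P_{W_k}^\perp X$ to these two identities yields $P_{W_k}^\perp Xq_k=P_{W_k}^\perp u_k$ and the next step of the induction. Finally, $X^\top p_j\in V_j$, so $\ip{p_j}{Xq_k}$ vanishes for $j<k$ and equals $\rho_k$ for $j=k$. This proves \eqref{eq:rep}.
\end{proof}

Let $\Xi=\Xi_T$. Let $Z$ be the triangular matrix with entries $\ip{p_j}{\xi_k}$, $1\le j\le k\le T$. These entries are independent standard Gaussians. We define $\Omega$ as the event on which:
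\begin{itemize}
\item the spectrum of $\Sigma$ lies in $[1/20,4]$, and $\frac1n\sum_ie^{y_i^2/5}\le2$;
\item $d/2\le\chi_k^2\le2d$ for all $k\le T+1$, and $\|Z\|\le3\sqrt T$;
\item $\|\Xi^\top\Xi-nI\|\le C\sqrt{nT}$, and $\Xi$ satisfies the conclusion of (F3).
\end{itemize}
It has high probability. On $\Omega$, each fixed empirical moment of $y$ is bounded, $\max_iy_i^2\le C\log n$, and $\|U_t\|,\|g_t\|\le2\sqrt n$.

We record three consequences, valid on $\Omega$ when $R_t\le1/2$. In that case $|a_k|\le2|w_k|$ and $\sqrt{d/2}\le\rho_k\le2\sqrt d$. First, for $\theta=\sum_{k\le t}\zeta_kq_k$,
\begin{equation}\label{eq:Xtheta}
X\theta=U_t\zeta+\sum_{k=1}^t\zeta_k\rho_kp_k+e,\qquad e\in W_t,\qquad\|e\|\le\big(4R_t\sqrt n+3\sqrt T\big)\|\theta\| .
\end{equation}
Indeed, \eqref{eq:rep} gives $e=-\sum_k\zeta_kP_{W_k}(a_kg_{k-1}+\bar a_k\xi_k)$. The terms in $g_{k-1}$ are bounded by Cauchy--Schwarz, and the terms in $\xi_k$ by $\|Z\|\|\zeta\|$.

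Second, $X^\top W_t\subset V_t$ implies that $\sigma-Xv_t\perp W_t$, while \eqref{eq:Xtheta} shows that $Xv_t-h_t\in W_t$. Therefore
\begin{equation}\label{eq:proj}
P_{W_t}(\sigma-h_t)=Xv_t-h_t .
\end{equation}

Third, the inequalities $|\tanh z|\le|z|$ and $|\tanh z-z|\le z^2$ give, coordinatewise,
\begin{equation}\label{eq:tanh}
|\mu_t-y^2h_t|\le\min\big(3y^2|h_t|,\ 2R_t^2y^2|h_t|+2y^3h_t^2\big).
\end{equation}

\subsection{The conditional law of the signs}
\begin{proof}[Proof of Proposition~\ref{prop:signs}]
We drop the index $t$ and write $w=(w_0,\dots,w_t)$ and $d_k=d-k-1$. By (F1) and Bernstein's inequality, outside an event of probability $Ce^{-x}$,
\begin{equation}\label{eq:good}
\|\Xi_t^\top\Xi_t-nI\|\le C\sqrt{n(\tau+x)},\qquad\sum_{k=1}^t|\chi_k^2-d_k|\le C(\tau+x)\sqrt d .
\end{equation}
Let $\mathcal G$ be the event that \eqref{eq:good} holds, that $R\le1/2$, and that $\chi_k^2\le2d$ for $k\le t$. On $\mathcal G$ we will dominate the true law by laws in which $w$ is deterministic.

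\emph{The density.} Condition on $y$, $\theta_0$ and the auxiliary randomness. By \eqref{eq:rep}, the transcript is a function of $(U,(\rho_k^2)_k)$. The triple $(\sigma,U,(\rho_k^2)_k)$ determines all the other variables of Lemma~\ref{lem:rep} recursively. Let $\phi$ be the standard Gaussian density on $\R^n$ and $F_k$ the density of $\chi^2(d_k)$. With respect to counting measure on the signs of $\sigma$ and Lebesgue measure, the triple has density
\[
\pi=2^{-n}\prod_{k=1}^tF_k(\chi_k^2)\prod_{k=0}^t\bar a_k^{-n}\phi(\xi_k).
\]
We have $\|\sigma\|^2+\sum_k\|\xi_k\|^2=\|g\|^2+\sum_k\|u_k\|^2$. By \eqref{eq:sigma}, the last product therefore equals $\psi_w$, where
\[
\psi_z=(1-\|z\|^2)^{-n/2}\exp\Big(\frac{\|\sigma\|^2}2-\frac{\|\sigma-Uz\|^2}{2(1-\|z\|^2)}\Big)\prod_{k=0}^t\phi(u_k).
\]
For a deterministic $z\in\R^\tau$ with $\|z\|<1$, $\psi_z$ is a probability density in $U$ for each $\sigma$. Indeed, it is the conditional density of a standard Gaussian matrix $U$ given $Uz+\sqrt{1-\|z\|^2}\,g'=\sigma$, where $g'$ is an independent standard Gaussian vector. Hence
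\[
\pi_z=2^{-n}\,\psi_z\prod_{k=1}^t\frac1{2\sqrt d}\,e^{-|\rho_k^2-d_k|/\sqrt d}
\]
is a probability density for the triple. Here the variables $\rho_k^2$ range over $\R$, and we set $\Phi=0$ if one of them is negative.

\emph{Domination.} Let $\bar w\in n^{-1/2}\mathbb Z^\tau$ be obtained by rounding each coordinate of $w$ towards zero. Then $\|\bar w\|\le R$ and $\|w-\bar w\|^2\le\tau/n$. Write $[U,g]^\top[U,g]=n(I+E)$, so that $\|E\|\le C\sqrt{(\tau+x)/n}$ on $\mathcal G$. Put
\[
\lambda(z)=\frac{(w-z,\sqrt{1-R^2})}{\sqrt{1-\|z\|^2}}\in\R^{\tau+1}.
\]
By \eqref{eq:sigma}, up to a term independent of $z$,
\[
-\frac2n\log\psi_z=\Big[\log(1-\|z\|^2)+\|\lambda(z)\|^2\Big]+\lambda(z)^\top E\lambda(z).
\]
The bracket has zero gradient at $z=w$ and a bounded Hessian on the ball of radius $1/2$. On this ball $\lambda$ is bounded and Lipschitz. Thus, on $\mathcal G$,
\[
\log(\psi_w/\psi_{\bar w})\le Cn\big(\|w-\bar w\|^2+\|E\|\|w-\bar w\|\big)\le C(\tau+x).
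\]
Moreover $F_k\le C/\sqrt d$ and $0\le\rho_k^2-\chi_k^2=\rho_k^2a_k^2\le Cdw_k^2$. Using \eqref{eq:good}, $\sqrt d\le\nu n$ and $R^2\le2\|\bar w\|^2+2\tau/n$, we conclude that
\begin{equation}\label{eq:dom}
\pi\le\exp\big(C(\tau+x+\nu n\|\bar w\|^2)\big)\,\pi_{\bar w}\qquad\text{on }\mathcal G .
\end{equation}

\emph{Union bound.} Fix a lattice point $z$ with $\|z\|\le1/2$. Under $\pi_z$, given $(U,(\rho_k^2)_k)$, the matrix $\Phi$ is fixed and the $\sigma_i\in\{\pm y_i\}$ are independent, with mean
\[
\mu^z=y\tanh\big(y\,Uz/(1-\|z\|^2)\big).
\]
By Hoeffding's inequality and a $1/2$-net of the sphere, for any $x_z>0$,
\[
\pi_z\Big(\|\Phi^\top(\sigma-\mu^z)\|>C\|\diag(y)\Phi\|\sqrt{\tau+x_z}\Big)\le e^{-x_z}.
\]
Take $x_z=C'(\tau\log(2/\nu)+x+\nu n\|z\|^2)$ with $C'$ large. We have $\sum_ze^{-\nu n\|z\|^2}\le(3/\sqrt\nu)^\tau$. Summing over the possible values of $\bar w$ and using \eqref{eq:dom}, the true probability that $\mathcal G$ occurs together with the displayed event for $z=\bar w$ is at most $e^{-x}$.

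Finally, $\tanh$ is $1$-Lipschitz, so $\mu-\mu^{\bar w}=y^2\zeta$ for a vector $\zeta$ with $\|\zeta\|\le C\|U\|\|w-\bar w\|\le C\sqrt\tau$. Replacing $\mu^{\bar w}$ by $\mu$ therefore costs at most $C\|\diag(y^2)\Phi\|\sqrt\tau$.
\end{proof}

\section{Gradient descent: proofs of Section~\ref{sec:gd}}\label{app:gd}

In this section $\epsilon_d$ denotes a quantity bounded by a negative power of $d$ that depends only on $\kappa$. It absorbs powers of $\alpha$ and of $\log d$.

\subsection{Quiet intervals}
Let $D=\diag(y^2-1)$. For $k<T$, set
\[
\mathcal F_k=\spn(\sigma,\xi_0,\dots,\xi_k,\ell_0,\dots,\ell_k),\qquad Y_k=[\xi_{k+1},\dots,\xi_T].
\]
By Lemma~\ref{lem:rep}, $Y_k$ is a standard Gaussian matrix independent of $(\mathcal F_k,D)$. We write $\R^S$ for the space of vectors supported on $S$.

\begin{lemma}\label{lem:decor}
With high probability, $\|D\Xi\|\le C\sqrt n$ and, for all $k<T$ and all $S$ with $|S|\le\delta n$,
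\[
\big\|P_{\mathcal F_k+\R^S+\operatorname{range}Y_k}\,DY_k\big\|\le C\delta^{1/4}\sqrt n .
\]
\end{lemma}

\begin{proof}
We may assume that $\|D\|\le C\log n$, that $\|D\|_F+\|D\sigma\|\le C\sqrt n$, and that $|\Tr D|\le\epsilon_dn$. The first claim then follows from (F2). By (F1), for all $k$,
\[
\|Y_k^\top Y_k-nI\|+\|Y_k^\top DY_k\|\le\epsilon_dn .
\]

Split $D=D'+D''$, where $D'$ keeps the entries with $y_i^2\le8\log(1/\delta)$. By Chebyshev's inequality, $\|D''\|_F^2\le C\delta n$ with high probability. So (F2) gives $\|D''Y_k\|\le\|D''Y_0\|\le C\sqrt{\delta n}$.

Let $\Pi$ be the projector on $\mathcal F_k+\R^S$. Its rank is at most $2\delta n$. There are at most $\exp(\delta n\log(e/\delta))$ sets $S$. Apply (F2) conditionally on $(\mathcal F_k,D)$, with $A=\Pi$ and with $A=\Pi D'$, and with $x^2=4\delta n\log(e/\delta)$. A union bound over $k$ and $S$ gives
\[
\|\Pi Y_k\|+\|\Pi DY_k\|\le C\log^{3/2}(e/\delta)\sqrt{\delta n}\le C\delta^{1/4}\sqrt n .
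\]
If $c_0$ is small, the right side is at most $\sqrt n/2$.

The projector in the statement is $\Pi$ plus the projector on the range of $A=(I-\Pi)Y_k$. We have $A^\top A\succeq(n/2)I$. Hence the second projector contributes at most
\[
\sqrt{2/n}\,\|A^\top DY_k\|\le\sqrt{2/n}\,\big(\|Y_k^\top DY_k\|+\|\Pi Y_k\|\|\Pi DY_k\|\big)\le C\delta^{1/4}\sqrt n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quiet}]
Let $N=(\log d)^{3/2}\sqrt{T/d}$. Apply Proposition~\ref{prop:signs} at each time $t\le T$, with $\Phi=[p_1,\dots,p_{t+1}]$, $\nu=d^{-1/2}$ and $x=2\log d$. We work on the event of high probability on which all these conclusions hold, together with $\Omega$, Lemma~\ref{lem:decor} and $R_0\le N$.

\emph{Step 1: linearization.} We claim that $R_t\le d^{-\kappa/8}$ implies
\begin{equation}\label{eq:lin}
\|P_{W_{t+1}}(\sigma-y^2h_t)\|\le\sqrt d\,(CN+\epsilon_dR_t).
\end{equation}
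Proposition~\ref{prop:signs} gives this bound with $\mu_t$ in place of $y^2h_t$. To compare the two, note that $h_t=\Xi\zeta$ for a vector $\zeta$ of norm $R_t$. Let $S'=\{i:|h_{t,i}|>d^{\kappa/16}R_t\}$, so that $|S'|\le4nd^{-\kappa/8}$. By (F3), the restriction of $h_t$ to $S'$ has norm at most $\epsilon_d\sqrt dR_t$. Outside $S'$ we have $|h_{t,i}|\le d^{-\kappa/16}$. Using the first bound of \eqref{eq:tanh} on $S'$ and the second one elsewhere gives $\|\mu_t-y^2h_t\|\le\epsilon_d\sqrt dR_t$. This proves \eqref{eq:lin}.

\emph{Step 2: one iteration.} Write $\sigma-h_t=(\sigma-y^2h_t)+Dh_t$. We have $\|Dh_t\|\le C\sqrt nR_t$ and $\rho_{t+1}\ge\sqrt{d/2}$. So \eqref{eq:sigma} and \eqref{eq:lin} give $R_{t+1}\le C(\sqrt\alpha R_t+N)$ when $R_t\le d^{-\kappa/8}$. In particular,
\begin{equation}\label{eq:boot}
R_t\le d^{-\kappa/4}\quad\Longrightarrow\quad R_{t+1}\le d^{-\kappa/8}.
\end{equation}

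\emph{Step 3: one quiet interval.} Let $\{k,\dots,l-1\}$ be quiet, with exceptional set $S$, and assume that $R_l\le d^{-\kappa/8}$. We claim that
\begin{equation}\label{eq:period}
R_l\le C\sqrt\alpha\,\max(R_k,N).
\end{equation}
By \eqref{eq:Xtheta} applied to $v_l$, then \eqref{eq:proj} and \eqref{eq:lin},
\[
\sqrt{d/2}\,(R_l-R_0)\le\Big\|\sum_{j=1}^lw_j\rho_jp_j\Big\|\le\|P_{W_l}Dh_l\|+\sqrt d\,(CN+\epsilon_dR_l).
\]
By \eqref{eq:rep}, $XV_t\subset W_t+\operatorname{range}\Xi$. An induction on $t$ therefore shows that
\[
W_l\subset\operatorname{range}\Xi+\spn(\ell_0,\dots,\ell_{l-1})\subset\mathcal F_k+\R^S+\operatorname{range}Y_k .
\]
Next, decompose
\[
h_l=h_k+\sum_{k<j\le l}w_ja_jg_{j-1}+Y_k\zeta,\qquad\|\zeta\|\le R_l .
\]
The middle sum has norm at most $4R_l^2\sqrt n$. Lemma~\ref{lem:decor} thus gives
\[
\|P_{W_l}Dh_l\|\le C\sqrt nR_k+\epsilon_d\sqrt dR_l+C\delta^{1/4}\sqrt nR_l .
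\]
Since $\delta^{1/4}\sqrt n=c_0^{1/4}\sqrt d$, the terms in $R_l$ can be moved to the left side when $c_0$ is small. This proves \eqref{eq:period}.

\emph{Conclusion.} If $c$ is small, the assumption on $J$ gives $(C\sqrt\alpha)^J\le d^{\kappa/5}$. Hence $(C\sqrt\alpha)^JN\le d^{-\kappa/4}$ for large $d$. Let $0=t_0<\dots<t_J=T$ delimit the quiet intervals. We show by induction on $l$ that $R_l\le(C\sqrt\alpha)^jN$ for $t_{j-1}<l\le t_j$. The induction hypothesis gives $R_{l-1}\le d^{-\kappa/4}$. By \eqref{eq:boot} we may then apply \eqref{eq:period} with $k=t_{j-1}$, which completes the step.
\end{proof}

\subsection{Counting sign changes}
Let $I_0=\{i:y_i\le\delta/2\}$. With high probability $|I_0|\le\delta n/2\le d$.

\begin{proof}[Proof of Lemma~\ref{lem:flips}]
Let $f=y(s(\theta')-s(\theta))$, so that $X^\top f=n(H(\theta')-H(\theta))$. Let $S$ be the support of $f$, and let $k=|S\setminus I_0|$ be the number to be bounded.

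Suppose first that $|S|\le4d$. Given $y$, there are at most $(C\alpha)^{4d}$ vectors with coordinates in $\{0,\pm2y_i\}$ and support of size at most $4d$. For each nonzero such vector, the component of $X^\top f/\|f\|$ orthogonal to $\theta_*$ is standard Gaussian in dimension $d-1$. Its norm is below $z\sqrt d$ with probability at most $(Cz)^{d-1}$. Take $z=c\alpha^{-5}$. With high probability, all these vectors then satisfy $\|X^\top f\|^2\ge z^2d\|f\|^2$. As $\|f\|^2\ge\delta^2k$, we get $k\le C\alpha^{15}\|X^\top f\|^2/n$.

Suppose now that $|S|>4d$. The smallest singular value of a $2d\times d$ standard Gaussian matrix is below $z\sqrt{2d}$ with probability at most $(Cz)^{d+1}$ \cite[Proposition~10.4]{HMT}. Take $z=c\alpha^{-2}$, and use a union bound over the at most $(e\alpha/2)^{2d}$ sets of $2d$ rows. With high probability, every unit vector $u$ has fewer than $2d$ indices with $|\ip{x_i}u|\le z$. For the unit vector $u$ along $\theta'-\theta$, the number $\ip{x_i}u$ has the sign of $f_i$ for each $i\in S$. Therefore
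\[
\|X^\top f\|\ge\ip{f}{Xu}=2\sum_{i\in S}y_i|\ip{x_i}u|\ge\delta zd .
\]
Hence $k\le n\le C\alpha^{10}\|X^\top f\|^2/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\ell_t=ys(\theta_t)$. Start a new interval each time the number of sign changes outside $I_0$, counted from the start of the current interval, exceeds $\delta n/2$. These intervals are quiet. By Lemma~\ref{lem:flips}, the total number of such changes is at most $C\alpha^{15}nA_T$. Thus
\begin{equation}\label{eq:J}
J\le1+C\alpha^{17}A_T ,
\end{equation}
and Proposition~\ref{prop:quiet} gives the result.
\end{proof}

\subsection{Gradient descent and alternating projections}
Both algorithms decrease $L$, as shown below. On $\Omega$ we have $L(\theta_0)\le8$ and $\Sigma\succeq I/20$, so their iterates are bounded by an absolute constant.

\begin{proof}[Proof of Theorem~\ref{thm:gd}(i)]
Let $G_t=\nabla L(\theta_t)$ and $\Delta_t=H(\theta_{t+1})-H(\theta_t)$. With high probability, $\gamma_t\|\Sigma\|\le2-\kappa/2$ for all $t$. The loss $L$ lies below the least-squares loss with signs $s(\theta_t)$, with equality at $\theta_t$. Hence
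\[
L(\theta_{t+1})\le L(\theta_t)-\frac\kappa4\gamma_t\|G_t\|^2 .
\]
It follows that $\sum_t\gamma_t\|G_t\|^2\le C/\kappa$ and $\|G_t\|^2\le2\|\Sigma\|L(\theta_t)\le C$.

The sign function is nondecreasing, so $\ip{\Delta_t}{\theta_{t+1}-\theta_t}\ge0$. Therefore $\ip{\Delta_t}{G_t}\le0$. From $G_{t+1}=G_t-\gamma_t\Sigma G_t-\Delta_t$ we get
\begin{align*}
\|G_{t+1}\|^2&\ge\|G_t\|^2-2\gamma_t\|\Sigma\|\|G_t\|^2+\|\gamma_t\Sigma G_t+\Delta_t\|^2\\
&\ge\|G_t\|^2-4\gamma_t\|\Sigma\|\|G_t\|^2+\tfrac12\|\Delta_t\|^2 .
\end{align*}
Summing over $t$ gives $A_T\le C/\kappa$. On the other hand, $\alpha^{-18}\log d\ge(\log d)^{1/10}\to\infty$. By Theorem~\ref{thm:general}, $R_T\le d^{-\kappa/4}$ with high probability. So $|m_t|\le Cd^{-\kappa/4}\le d^{-\kappa/5}$ for $t\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}(ii)]
Let $T'=\lfloor d^{1/2-\kappa}\rfloor$ and $s_t=s(\theta_t)$. Let $P$ be the projector on the range of $X$, so that $X\theta_{t+1}=P(ys_t)$. By Pythagoras' theorem,
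\[
L(\theta_{t+1})\le L(\theta_t)-\frac1{2n}\|X(\theta_{t+1}-\theta_t)\|^2 .
\]
Since $H(\theta_t)=\Sigma\theta_{t+1}$, this gives $\sum_t\|H(\theta_{t+1})-H(\theta_t)\|^2\le C$ on $\Omega$. It remains to simulate (AP) by a first-order method. For this we need the iterates to stay away from the discontinuities.

\emph{Margins.} We claim that, with high probability, $|\ip{x_i}{\theta_t}|\ge n^{-CT'}$ for all $i$ and all $1\le t\le T'$. By rotation invariance, let $\theta_*$ be the first basis vector. Fix $i$, and condition on $\theta_0$ and on all entries of $X$ except $z=X_{i2}$. This fixes $y$. Let $M=(\sum_{j\ne i}x_jx_j^\top)^{-1}$.

For a fixed sign vector $s$, the Sherman--Morrison formula shows that each coordinate of $(1+x_i^\top Mx_i)P(ys)$ is a polynomial in $z$ of degree at most two. The $i$-th one has leading coefficient $\pm y_iM_{22}$. So $\sign P(ys)$ takes at most $4n+1$ values as $z$ varies, while $s_0$ takes at most two. By induction, $s_0,\dots,s_{T'}$ belong to a list of at most $(5n)^{T'+1}$ vectors that does not depend on $z$.

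A monic quadratic has modulus at most $\varepsilon$ on a set of measure at most $4\sqrt\varepsilon$. Take $\varepsilon=(5n)^{-2T'-6}$. By a union bound over the list and over $i$, with high probability,
\[
|\ip{x_i}{\theta_t}|\ge\frac{\varepsilon\,y_iM_{22}}{1+x_i^\top Mx_i}\qquad\text{for all }i\text{ and }1\le t\le T' .
\]
Also with high probability, for all $i$ we have $y_i\ge n^{-2}$, $M_{22}\ge1/(4n)$ and $x_i^\top Mx_i\le n^2$. The last bound follows from Markov's inequality, since $\E\,x_i^\top Mx_i=d/(n-d-2)$. This proves the claim.

\emph{Simulation.} Start from $\tilde\theta=\theta_0$ and repeat the following block $T'$ times. Set $\tilde s=s(\tilde\theta)$, and then perform $\lceil C'T'\log n\rceil$ updates
\[
\tilde\theta\leftarrow\tilde\theta-\frac1{4n}X^\top(X\tilde\theta-y\tilde s).
\]
This is a first-order method with $\ell=y\tilde s$. It uses fewer than $T$ queries, and we complete it by keeping $\tilde s$ constant. On $\Omega$, each update multiplies the distance to the least-squares solution by at most $79/80$. If $C'$ is large, the margin bound shows by induction that block $t$ uses the signs $s_{t-1}$ and ends within $d^{-1}$ of $\theta_t$.

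The sign changes of the simulation are therefore those of (AP). The argument for \eqref{eq:J} gives $J\le C\alpha^{17}$. Proposition~\ref{prop:quiet} then yields $R_T\le d^{-\kappa/4}$, and so $|m_t|\le Cd^{-\kappa/4}+d^{-1}\le d^{-\kappa/5}$ for $t\le T'$.
\end{proof}

\section{SGD: proof of Section~\ref{sec:sgd}}\label{app:sgd}

In this section $C$ and $c$ may depend on $\gamma$ and $\eta$, but not on $\beta$, $\alpha$ or $d$. We choose in order a small $\varepsilon_1\le1/100$, a large $\beta$ and a large $\alpha$, and then let $d\to\infty$. We write $\varepsilon=1/\beta$, $T=\lfloor K\log d\rfloor$ and $\tau=t+1$.

For $z\in\R^n$, let $\|z\|_{(p)}=(\frac1n\sum_i|z_i|^p)^{1/p}$. We add to $\Omega$ the bound $\|\Xi\zeta\|_{(8)}\le C\|\zeta\|$ for all $\zeta$. It holds with high probability by Chevet's inequality and Gaussian concentration, because $T=O(\log d)$.

\subsection{Uniform estimates}
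For $\theta\ne0$, let $\varphi=\arcsin(m/\|\theta\|)$. For a fresh sample $(x,y)$, let $M_j(\theta)=\E[y^j\sign\ip x\theta\,x]$. Differentiating $\E\,y|\ip x\theta|=\frac2\pi\|\theta\|(\varphi\sin\varphi+\cos\varphi)$ gives the first of the formulas
\begin{equation}\label{eq:pop}
M_1(\theta)=\frac2\pi\Big(\varphi\,\theta_*+\cos\varphi\,\frac\theta{\|\theta\|}\Big),\qquad M_3(\theta)=\frac4\pi\frac{\theta}{\|\theta\|}+O(|\varphi|^{1/2}).
\end{equation}
The second is exact at $\varphi=0$, by independence. The general case follows from Cauchy--Schwarz, since the signs of $\ip x\theta$ and $\ip x{\theta-m\theta_*}$ differ with probability $|\varphi|/\pi$. Note also that $\|M_1(\theta)\|\le1$ and $\ip{M_1(\theta)}{\theta}\ge\frac2\pi\|\theta\|$.

\begin{lemma}\label{lem:unif}
Let $\varepsilon'>0$. If $n/d$ is large enough in terms of $\varepsilon'$, then with probability $1-O(1/d)$:
\begin{enumerate}[label=(\roman*)]
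\item $\|\Sigma-I\|\le\varepsilon'$, and $X$ satisfies the conclusion of \textup{(F3)};
\item $\|\frac1nX^\top(y^js(\theta))-M_j(\theta)\|\le\varepsilon'$ for all $\theta\ne0$ and $j\in\{1,3\}$;
\item whenever $\|\theta\|\le2$ and $|m|\le1/6$, at least $cn$ indices satisfy $2\le y_i\le3$ and $|\ip{x_i}\theta|\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) follows from (F1) and (F3). The events in (iii) have probability bounded below and form a class of VC dimension $O(d)$, so (iii) is the uniform law of large numbers.

For (ii), test against a unit vector $u$, and clip both $y^j$ and $\ip xu$ at a level $Q$. The resulting functions, indexed by $(\theta,u)$, are bounded by $Q^2$ and form a VC-subgraph class of dimension $O(d)$. Their empirical means are uniformly within $CQ^2\sqrt{d/n}$ of their expectations, with probability at least $1-e^{-d}$. Let $S=\{i:|\ip{x_i}u|>Q\}$, so that $|S|\le4n/Q^2$. By Cauchy--Schwarz, the empirical clipping error is at most
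\[
2\,\|y^j\mathbf 1_{y^j>Q}\|_{(2)}+\|y^j\|_{(2)}\|X_S\|/\sqrt n .
\]
By Chebyshev's inequality and (F3), this is small when $Q$ and $n/d$ are large. The population clipping error is also small when $Q$ is large.
\end{proof}

We apply the lemma to the whole sample with $\varepsilon'=\varepsilon^4$. Each batch is itself a Gaussian sample of size $b$, so we also apply it to $B_0,\dots,B_T$ with $\varepsilon'=\varepsilon_1/3$. With high probability we get, by induction on $t\le T$,
\begin{equation}\label{eq:macro}
\theta_{t+1}=(1-\gamma)\theta_t+\gamma M_1(\theta_t)+\gamma E_t,\qquad\|E_t\|\le\varepsilon_1,\qquad\tfrac12\le\|\theta_t\|\le1.01 .
\end{equation}

\subsection{The drift and the noise at small overlap}

\begin{lemma}\label{lem:drift}
With probability at least $1-\eta/10-o(1)$, for all $t\le T$ with $R_t\le\varepsilon^2$,
\[
\Big|\ip{\theta_*}{\nabla L(\theta_t)}-\Big(1-\frac4{\pi\|\theta_t\|}\Big)m_t\Big|\le C\varepsilon R_t+\frac{C\tau}{\sqrt b}.
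\]
\end{lemma}

\begin{proof}
We drop the index $t$. Apply Proposition~\ref{prop:signs} with $\Phi=ys(\theta)$, $\nu=1/\alpha$ and $x=C\tau$. For $C$ large, the failure probabilities sum to less than $\eta/10$. If $\alpha\ge\beta^2$ and $\alpha/\log\alpha\ge\beta$, we obtain
\[
\tfrac1n|\ip{\sigma-\mu}{ys(\theta)}|\le C\varepsilon R+C\tau/\sqrt b .
\]
By \eqref{eq:tanh}, H\"older's inequality and $\|h\|_{(8)}\le CR$, we have $\|\mu-y^2h\|\le CR^2\sqrt n$. By \eqref{eq:Xtheta}, $\|Xv-h\|\le C\varepsilon R\sqrt n$. So, up to errors of the stated size,
\[
\tfrac1n\ip\sigma{ys(\theta)}\approx\tfrac1n\ip{Xv}{y^3s(\theta)}\approx\ip v{M_3(\theta)}\approx\frac{4m}{\pi\|\theta\|}.
\]
Here we used Lemma~\ref{lem:unif}(ii) and \eqref{eq:pop}, together with $\ip v\theta=m$ and $|\varphi|^{1/2}\le CR^{1/2}\le C\varepsilon$.

For the linear part, let $\zeta$ be the coordinates of $\theta$ in the basis $(q_k)$. Since $\sigma-Xv\perp W_t$ and $X\theta-U\zeta\in W_t$,
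\[
\ip\sigma{X\theta}=\ip{Xv}{X\theta}+\ip{\sigma-h}{U\zeta}-\ip{Xv-h}{U\zeta}.
\]
The first term is $nm+O(\varepsilon Rn)$, and the third is $O(\varepsilon Rn)$. The second is $O(\sqrt{n\tau})$, by \eqref{eq:sigma} and the bound on the Gram matrix in Proposition~\ref{prop:signs}.
\end{proof}

Let $N_t=\nabla L_{B_t}(\theta_t)-\nabla L(\theta_t)$ and $f_t=\mathbf 1_{B_t}r(\theta_t)$.

\begin{lemma}\label{lem:noise}
With probability at least $1-\eta/10-o(1)$, for all $t\le T$ we have $|\ip{\theta_*}{N_t}|\le d^{-1/4}$. If moreover $R_t\le\varepsilon^2$, then
\[
\dist(f_t,W_t)\ge c\sqrt b,\qquad|\ip{v_t}{N_t}|\le C\varepsilon R_t,\qquad|\ip{\theta_*}{N_t}|\le\frac{C\tau^2}{\sqrt b}+\varepsilon R_t .
\]
\end{lemma}

\begin{proof}
Condition on the data, on $\theta_0$ and on the earlier batches, and write $r=r(\theta_t)$. The covariance of $\mathbf 1_{B_t}$ is at most $(b/n)I$. So the batch average of a fixed vector $z$ has variance at most $\|z\|^2/(nb)$. Below we apply Chebyshev's inequality with the actual conditional variances, and then bound these variances on the good events.

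The variance of $\ip{\theta_*}{N_t}$ is at most $\|yr\|^2/(nb)\le C(\log n)/b$. This proves the first claim.

\emph{The distance to $W_t$.} Let $I$ be the set of indices in Lemma~\ref{lem:unif}(iii), on which $1\le|r_i|\le3$. Let $f$ be the restriction of $f_t$ to $I$, and let $\Pi$ be the projector on the restriction of $W_t$ to $I$. Then $\dist(f_t,W_t)^2\ge\|f\|^2-\|\Pi f\|^2$. With probability $1-O(1/d)$ we have $\|f\|^2\ge|B_t\cap I|\ge cb/2$. Moreover $\|\E f\|\le3b/\sqrt n$ and $\E\|\Pi(f-\E f)\|^2\le9T$. The bound follows when $\alpha/\beta$ is large.

\emph{The direction $v_t$.} Let $u=v_t/R_t$. Let $S$ be the set of indices where $|\ip{x_i}{\theta_t}|$ or $|\ip{x_i}u|$ exceeds $d^{1/8}$. Then $|S|\le Cnd^{-1/4}$, so $\|X_S\|^2\le Cd$ by (F3), and
\[
\sum_{i\in S}|r_i\ip{x_i}u|\le(\|X_S\theta_t\|+\|X_S\theta_*\|)\|X_Su\|\le Cd .
\]
These indices contribute at most $Cd/b\le C\varepsilon$ to $\ip u{N_t}$. The other terms $r_i\ip{x_i}u$ are bounded by $2d^{1/4}$, so their contribution is centered with variance $O(d^{-1/2})$.

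\emph{The direction $\theta_*$.} We must remove the factor $\log n$ from the variance bound above. Let $\Lambda_t$ be the least constant such that $\sqrt n\|p\|_{(4)}\le\Lambda_t\|p\|$ for all $p\in W_t$, with $\Lambda_0=0$. By \eqref{eq:Xtheta},
\[
X\theta_t=U_t\zeta+p,\qquad p\in W_t,\qquad\|p\|\le C(\sqrt d+R_t\sqrt n).
\]
Hence $\|f_t\|_{(4)}+\|P_{W_t}f_t\|_{(4)}\le C(1+\Lambda_t)$. The lower bound on $\dist(f_t,W_t)$ then gives $\sqrt n\|p_{t+1}\|_{(4)}\le C\sqrt\alpha(1+\Lambda_t)$. Since $R_t$ is nondecreasing, this applies at all earlier times, and $1+\Lambda_t\le(C\sqrt\alpha)^t$.

On $\Omega$ we have $\|y\mathbf 1_{y>Q}\|_{(4)}^4\le Ce^{-Q^2/8}$ for every $Q$. Choosing $Q^2=C\tau\log\alpha$ gives
\[
\|yp\|^2\le\big(Q^2+\|y\mathbf 1_{y>Q}\|_{(4)}^2\Lambda_t^2\big)\|p\|^2\le C\tau\log\alpha\,\|p\|^2 .
\]
We also have $\|y\,U_t\zeta\|+\|y^2\|\le C\sqrt n$. The variance of $\ip{\theta_*}{N_t}$ is therefore at most $C\tau(1+R_t^2\log\alpha)/b$. We conclude by Chebyshev's inequality, with failure probability $\eta/(20\tau^2)$ at time $t$, using $\tau=O(\log d)$.
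\end{proof}

\subsection{The three phases}
\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
\emph{Phase 1: escape.} Suppose that $R_t\le\varepsilon^2$. Since $4/(\pi\|\theta_t\|)\ge5/4$, Lemmas~\ref{lem:drift} and~\ref{lem:noise} give
\begin{equation}\label{eq:m}
|m_{t+1}|\ge(1+\gamma/4)|m_t|-C\big(R_t/\beta+\tau^2/\sqrt b\big).
\end{equation}
By Definition~\ref{def:fom}, $P_{V_t}^\perp\nabla L_{B_t}(\theta_t)=b^{-1}\dist(f_t,W_t)\rho_{t+1}q_{t+1}$. This vector has length at least $c/\sqrt\beta$, so
\[
|w_{t+1}|\le C\sqrt\beta\,|\ip{\theta_*-v_t}{\nabla L_{B_t}(\theta_t)}| .
\]
By \eqref{eq:pop}, $|\ip{v_t}{\theta_t-M_1(\theta_t)}|\le C|m_t|$. Lemma~\ref{lem:unif} then gives $|\ip{v_t}{\nabla L(\theta_t)}|\le C|m_t|+C\varepsilon R_t$. With Lemmas~\ref{lem:drift} and~\ref{lem:noise}, we obtain
\begin{equation}\label{eq:R}
R_{t+1}^2\le R_t^2+C\beta\big(|m_t|+R_t/\beta+\tau^2/\sqrt b\big)^2 .
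\end{equation}

With probability at least $1-\eta/10$, we have $R_0=|m_0|\ge\eta/(10\sqrt d)$. We claim that, for a suitable constant $\Gamma\ge1$,
\[
|m_t|\ge(1+\gamma/8)^t|m_0|\qquad\text{and}\qquad R_t\le\Gamma\sqrt\beta\,|m_t|
\]
up to the first time at which $|m_t|>\beta^{-3}$. Assume both bounds at time $t$, with $|m_t|\le\beta^{-3}$, and let $\sqrt\beta\ge1+\Gamma$. Then $R_t\le\varepsilon^2$ and $\tau^2/\sqrt b\le C|m_t|/\sqrt\beta$. So \eqref{eq:m} and \eqref{eq:R} give
\[
|m_{t+1}|\ge\Big(1+\frac\gamma4-\frac{C(1+\Gamma)}{\sqrt\beta}\Big)|m_t|,\qquad R_{t+1}^2\le(\Gamma^2+C)\beta m_t^2 ,
\]
with $C$ independent of $\Gamma$. Choose $\Gamma$ with $\Gamma^2\gamma/4\ge C$, and then $\beta$ large. Both bounds then pass to time $t+1$. Hence $|m_t|>\beta^{-3}$ at some time $t\le\frac K2\log d$, if $K$ is large. By symmetry we may assume that $m_t>0$ at that time.

\emph{Phase 2: alignment.} By Lemma~\ref{lem:unif} for the whole sample and the first claim of Lemma~\ref{lem:noise}, the error in \eqref{eq:macro} satisfies $|\ip{\theta_*}{E_t}|\le\beta^{-3}/100$. By \eqref{eq:pop},
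\[
\theta_{t+1}=k_t\theta_t+\frac{2\gamma}\pi\varphi_t\theta_*+\gamma E_t,\qquad k_t=1-\gamma+\frac{2\gamma\cos\varphi_t}{\pi\|\theta_t\|}\in[1-\gamma,1.3].
\]
Let $\omega_t=\|\theta_t-m_t\theta_*\|$ and $\vartheta_t=\omega_t/m_t$. As long as $m_t\ge\beta^{-3}/10$, we have
\[
m_{t+1}\ge(k_t+\gamma/2)m_t,\qquad\omega_{t+1}\le k_t\omega_t+\gamma\varepsilon_1,\qquad1/m_t\le2(1+\vartheta_t).
\]
It follows that
\[
\vartheta_{t+1}\le(1-\gamma/4)\vartheta_t+4\gamma\varepsilon_1(1+\vartheta_t)\le(1-\gamma/8)\vartheta_t+4\gamma\varepsilon_1 .
\]
Thus $\vartheta_t$ stays below $2\beta^3$, which keeps $m_t\ge\beta^{-3}/10$. After a number of steps independent of $d$, we have $\vartheta_t\le33\varepsilon_1$. From then on $\|M_1(\theta_t)-\theta_*\|\le2\vartheta_t$, so
\[
\|\theta_{t+1}-\theta_*\|\le(1-\gamma)\|\theta_t-\theta_*\|+67\gamma\varepsilon_1 .
\]
Let $t_*$ be the first time at which $\theta_t$ is within $70\varepsilon_1$ of $\pm\theta_*$. We have shown that $t_*\le T$ with probability at least $1-3\eta/10-o(1)$.

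\emph{Phase 3: interpolation.} This step follows the local analyses of \cite{ZZLC,TV19}. Let $\Delta=\theta-\theta_*$, with $\|\Delta\|\le r_0$, where $r_0\le1$ is a small absolute constant. Let $S=\{i:s_i(\theta)\ne\sign\sigma_i\}$. Then
\[
\nabla L(\theta)=\Sigma\Delta+\frac2nX_S^\top\sigma_S,\qquad |\sigma_i|\le|\ip{x_i}\Delta|\ \text{ for }i\in S .
\]
With high probability, at most $\sqrt{r_0}\,n$ labels are below $\sqrt{r_0}$. Hence $|S|\le(\sqrt{r_0}+4r_0)n$. By Lemma~\ref{lem:unif}(i), for $r_0$ small and $\alpha$ large,
\[
\|\nabla L(\theta)-\Delta\|\le\big(\|\Sigma-I\|+2\|X_S\|^2/n\big)\|\Delta\|\le\|\Delta\|/10 .
\]
We also have $|r_i(\theta)|\le|\ip{x_i}\Delta|$, and $\max_i\|x_i\|^2\le2d$ with high probability. So the batch gradient has total variance at most $8\|\Delta\|^2/\beta$. For $\beta\ge20$, given the data and the past,
\[
\E\|\theta_{t+1}-\theta_*\|^2\le\big((1-0.9\gamma)^2+8\gamma^2/\beta\big)\|\theta_t-\theta_*\|^2\le(1-\gamma/2)\|\theta_t-\theta_*\|^2
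\]
whenever $\|\theta_t-\theta_*\|\le r_0$. The same holds around $-\theta_*$.

Therefore $(1-\gamma/2)^{t_*-t}\|\theta_t\mp\theta_*\|^2$, started at time $t_*$ and stopped when it exceeds $r_0^2$, is a nonnegative supermartingale. It ever exceeds $r_0^2$ with probability at most $(70\varepsilon_1/r_0)^2$, which is below $\eta/10$ if $\varepsilon_1$ is small. The failure probabilities add up to less than $\eta$ for large $d$, and the theorem follows.
\end{proof}

\end{document}
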